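# Sharp Speed Requirements for Safety Critical Control of Tethered Agents among Uncontrollable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the controllable agents of a multi-agent system must be in order to compensate for uncontrollable ones. The agents are single integrators in $\mathbb R^n$, $n\ge2$, and the only safety requirement is that linked agents stay within distance $L>1$. The uncontrollable agents have speed at most one. At every instant, their positions can be completed to a configuration in which all links have length at most one.

Two worst-case speeds are determined. To remain safe from every interior state, networks of depth $K$ need speed $\Theta_L(K^\beta)$, where $\beta=(L-\sqrt{L^2-1})^2$. If the initial state may be chosen, one finite speed suffices for all networks, and the least such speed is
$$\exp\Big(\frac{\pi+o(1)}{\sqrt{L^2-1}}\Big)\qquad (L\to1).$$
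Both lower bounds hold even for centralized controllers that know the future. Both rates are attained by causal distributed controllers, which are initialized with one unit-length configuration and use a network-dependent internal gain.

## I. INTRODUCTION

Control barrier functions (CBFs) turn a safety specification into an inequality on the control input [1]. In a multi-agent system (MAS), this inequality couples several agents. Distributed methods usually divide it among them [2], [3], which requires all of them to cooperate.

Peng, Wang, Yan and Yu [4] remove that requirement. They combine an observer with a reconstructed CBF, so that controllable agents compensate for *uncontrollable* ones. Their Theorem 2 asserts safety from every interior initial state. Their Assumption 2 postulates a bound $D$ on the actuation of all agents, including those driven by the safety filter. The size of $D$ is left open, although it decides whether any such scheme can be implemented. Related feasibility issues are discussed in [5], and a test at a given state appears in [6].

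This paper asks how small that bound can be made. It treats the coupled constraints of the case study in [4], namely upper bounds on pairwise distances, which we call *tethers*. Bounded controllers for tethers are known from connectivity maintenance [7], and network-dependent sufficient bounds on additional inputs are given in [8]. These results do not give the least necessary speed.

The closest lower bound concerns essentially one controllable agent. A facility that follows moving points within $1+\varepsilon$ times the optimal radius needs speed $\Omega(\varepsilon^{-1/2})$ [9]; see also [10]. For a network, a safe configuration is a Lipschitz extension of the uncontrollable positions. The sensitivity of extensions that preserve the Lipschitz constant exactly is studied in [11] for Euclidean domains. Amplifying gadgets for optimal extensions on graphs appear in [12]. Here the graph is arbitrary, the data move continuously, and a fixed slack is available.

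**Contributions:** For single integrators in dimension at least two, whose uncontrollable members have unit speed and always leave room for unit-length links, the following results are proved. To the author's knowledge, both rates are new.

- Safety from every interior state, which is the guarantee sought in [4], has no speed bound uniform over networks, however large $L$ is. The worst-case speed grows with the depth $K$ as $K^\beta$. The lower bound is given by explicit networks of degree at most four and polynomial size.
- Starting from a unit-length configuration removes the dependence on the network. The remaining cost is $\exp((\pi+o(1))/\sqrt{2\varepsilon})$ as $\varepsilon=L-1\to0$, and no controller or choice of initial state improves the constant $\pi$. The hard networks for this bound are obtained by compactness.

Section II formulates the problem. Section III contains the controllers and the lower bounds. Section IV evaluates an example, and Section V concludes.

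**Notation:** $\|\cdot\|$ is the Euclidean norm for vectors and the supremum norm for signals, and $a_+=\max\{a,0\}$. The plane is identified with $\mathbb C$ when convenient, with imaginary unit $\mathrm i$ and $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. Throughout,
$$\sigma=\sqrt{L^2-1},\qquad \beta=(L-\sigma)^2,\qquad \vartheta=\arcsin(1/L).$$

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal N=\{1,\dots,N\}$ be the controllable agents and $\mathcal V$ the uncontrollable ones. A *network* is a finite undirected graph on $\mathcal N\cup\mathcal V$, with edge set $\mathcal E$, in which every agent is connected to $\mathcal V$. The *depth* $k_i$ of agent $i$ is its graph distance to $\mathcal V$. The depth of the network is $\max_i k_i$.

### B. System Dynamics and Control Barrier Functions

The dynamics are
$$\dot x_i=u_i,\qquad x_i\in\mathbb R^n,\quad n\ge2,\quad i\in\mathcal N\cup\mathcal V. \tag{1}$$
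Each edge carries the barrier $h_{ij}=L^2-\|x_i-x_j\|^2$, and the safe set is
$$\mathcal C_L=\{x:\ \|x_i-x_j\|\le L\ \text{ for all }\{i,j\}\in\mathcal E\}.$$
A trajectory is *safe* if $x(t)\in\mathcal C_L$ for all $t\ge0$. Its *speed* is the essential supremum of $\|u_i(t)\|$ over $i\in\mathcal N$ and $t\ge0$.

### C. Problem Statement

A motion of the uncontrollable agents is *admissible* if it satisfies the next two assumptions.

**Assumption 1.** $\|u_l\|\le1$ for all $l\in\mathcal V$.

**Assumption 2.** For every $t\ge0$ there is $p(t)\in\mathcal C_1$ with $p_l(t)=x_l(t)$ for all $l\in\mathcal V$. Such a point is called a *placement*.

The third assumption is used only by the controllers.

**Assumption 3.** Each controllable agent measures its own state and those of its uncontrollable neighbors, and exchanges one vector with its controllable neighbors. It knows the design constants, its depth, and its entry of one common initial placement $p(0)$.

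**Remark 1.** Without a condition like Assumption 2, uncontrollable agents could break a chain of tethers simply by moving apart. The assumption says that the task is statically feasible with slack factor $L$. The placement need not be continuous in time, and it is unknown for $t>0$.

The objective is to determine two quantities.

- $S_{\rm inv}(L,K)$ is the infimum of all $S$ with the following property. For every network of depth at most $K$ and every admissible motion, a safe trajectory of speed at most $S$ exists from *every* compatible $x(0)\in\operatorname{Int}(\mathcal C_L)$.
- $S_{\rm free}(L)$ is the infimum of all $S$ with the following property. For every network and every admissible motion, a safe trajectory of speed at most $S$ exists from *some* initial state.

These definitions ask only for the existence of trajectories, so lower bounds on them apply to every controller. It suffices to prove the lower bounds in the plane, because orthogonal projection increases neither distances nor speeds.

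Two lemmas will be needed. The second part of Lemma 1 is the $\delta$-monotonicity of radial power maps; see [13].

**Lemma 1.** Let $\phi(w)=\|w\|^{\beta-1}w$, with $\phi(0)=0$.

1) If $\|a\|\ge L$ and $\|b\|\le1$, the angle between $a$ and $a-b$ is at most $\vartheta$.

2) If $w\ne w'$, the angle between $\phi(w)-\phi(w')$ and $w-w'$ is at most $\pi/2-\vartheta$.

*Proof.* The unit ball about $a$ is seen from the origin under the half-angle $\arcsin(1/\|a\|)$, which proves 1).

Away from the origin, the Jacobian $Q$ of $\phi$ is symmetric with eigenvalues $\lambda$ and $\beta\lambda$, where $\lambda>0$. Hence
$$(1+\beta)\lambda\,v^TQv=\|Qv\|^2+\beta\lambda^2\|v\|^2\ge2\sqrt\beta\,\lambda\|Qv\|\|v\|.$$
Moreover, $2\sqrt\beta/(1+\beta)=1/L=\cos(\pi/2-\vartheta)$. Take $v=w-w'$ and integrate along the segment from $w'$ to $w$. The singularity at the origin is integrable, so 2) follows. ∎

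**Lemma 2** (Markov–Kakutani [14]). A commuting family of continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.

## III. MAIN RESULTS

### A. Design of Distributed Reference Generator

Each controllable agent first computes a virtual position $\xi_i$, which has no speed limit. Set $\xi_l=x_l$ for $l\in\mathcal V$, and
$$\dot\xi_i=-\kappa\nabla_{\xi_i}W,\qquad \xi(0)=p(0),\qquad W=\frac12\sum_{\{i,j\}\in\mathcal E}(\|\xi_i-\xi_j\|-1)_+^2. \tag{2}$$
This law involves only neighboring agents.

**Proposition 1.** Let Assumptions 1–3 hold on a network of depth at most $K$, and let $0<\delta\le1$. If $\kappa\ge288K^2N|\mathcal E|/\delta^3$, then $\xi(t)\in\mathcal C_{1+\delta}$ for all $t\ge0$.

*Proof.* The function $W$ is convex and has a Lipschitz gradient. Suppose that $\delta^2/4\le W\le\delta^2/2$ at some time. Then all edges of $\xi$ have length at most $1+\delta\le2$. Following a shortest path to $\mathcal V$ gives $\|\xi_i-p_i(t)\|\le3K$.

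Since $W(p(t))=0$, convexity yields $W\le3K\sqrt N\,\|\nabla_{\mathcal N}W\|$. Therefore, almost everywhere in this range,
$$\dot W\le-\frac{\kappa\delta^4}{144K^2N}+2|\mathcal E|\delta\le0.$$
As $W$ starts at zero, it never exceeds $\delta^2/4$. ∎

Dividing lengths and times by $1+\delta$ preserves speeds. It puts $\xi$ in $\mathcal C_1$ and replaces $L$ by $L/(1+\delta)$. The controllers below are therefore described for a continuous reference satisfying
$$\xi(t)\in\mathcal C_1,\qquad \xi_l=x_l\quad(l\in\mathcal V). \tag{3}$$
When used with (2), they are applied in the rescaled units.

### B. Safety from Every Interior State

Consider the controller
$$u_i=\frac{L}{\sigma(L-1)^\beta}\,\phi(\xi_i-x_i),\qquad i\in\mathcal N. \tag{4}$$
Its right-hand side is continuous and sublinear, so solutions exist for all time.

**Theorem 1.** For all $n\ge2$, $L>1$ and $K\ge1$,
$$\Big(\frac{\sigma K}{3L}\Big)^{\beta}\le S_{\rm inv}(L,K)\le\frac L\sigma\Big(\frac{L+1}{L-1}\,K\Big)^{\beta}. \tag{5}$$
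More precisely:

1) Let $S$ exceed the upper bound. Under Assumptions 1–3, the scheme (2), (4) with sufficiently small $\delta$ is safe from every $x(0)\in\mathcal C_L$ and has speed at most $S$.

2) The lower bound is forced during the time interval $[0,1]$ on a network of degree at most four with $O_L(K^{11})$ agents.

*Proof.* 1) Assume (3) and put $w_i=\xi_i-x_i$. Consider an edge with $i\in\mathcal N$ whose vector $a=x_j-x_i$ has norm at least $L$. Then $w_i-w_j=a-b$, where $b=\xi_j-\xi_i$ has norm at most one.

If $j\in\mathcal N$, Lemma 1 shows that $u_i-u_j$ makes an angle of at most $\pi/2$ with $a$. If $j\in\mathcal V$, then $w_i=a-b$ and $\|w_i\|\ge L-1$. Since $\cos\vartheta=\sigma/L$, this gives $a^Tu_i\ge\|a\|\ge a^Tu_j$.

In both cases $a^T\dot a\le0$, so $\mathcal C_L$ is forward invariant. Summing along a shortest path gives $\|w_i\|\le(L+1)k_i$, which is the upper bound in (5). That bound is continuous in $L$, so Proposition 1 completes this part.

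2) Implied constants in this part depend only on $L$.

*Geometry.* Put $\chi=\vartheta/2<\pi/4$, so that $\tan^2\chi=\beta$. Define positive numbers $r_j$ and angles $\alpha_j\in(0,\chi)$ by
$$r_1=L,\qquad r_{j+1}\mathrm e^{\mathrm i\alpha_j}=r_j+\sigma\mathrm e^{\mathrm i\chi}. \tag{6}$$
Then $\sigma\cos\chi\le r_{j+1}-r_j\le\sigma$ and $r_j\le Lj$.

Let $M=C_0K^2$, where $C_0$ is a large integer depending on $L$. Let $\Theta$ be the set of $M$th roots of unity, and choose $\eta_j\in\Theta$ nearest to $\mathrm e^{\mathrm i\alpha_j}$. For $j<K$, $\zeta\in\Theta$ and either sign, put
$$\nu=\zeta\mathrm e^{\mp\mathrm i\chi},\qquad v=\sigma\zeta\mathrm e^{\pm\mathrm i\chi},\qquad v'=r_{j+1}\zeta\eta_j^{\pm1}-r_j\zeta.$$
The law of cosines gives $|L\nu-v|=1$, and (6) gives $|v'-v|\le\pi LK/M$.

Set $\lambda=(\pi LK+2)/((L-\sigma)M)$, which is below one for large $C_0$. Choose $a=a(j,\zeta,\pm)$ in the grid $M^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ within $1/M$ of $(1-\lambda)L\nu+\lambda v$. Since $0<L-\sigma<1$,
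$$|a|<L,\qquad |a-v'|\le1,\qquad |a-L\nu|=O(K/M). \tag{7}$$

*The network.* Let $B_j$ be the set of grid points whose two coordinates have absolute value at most $M+(K-j)L$. The controllable agents are the triples $(j,\zeta,b)$ with $1\le j\le K$, $\zeta\in\Theta$ and $b\in B_j$. Agent $(j,\zeta,b)$ starts at $b$, and its placement is the constant $b+r_j\zeta$.

For each $j<K$, $\zeta\in\Theta$, sign and $b\in B_{j+1}$, join the *child* $(j+1,\zeta\eta_j^{\pm1},b)$ to the *parent* $(j,\zeta,b+a)$. The parent exists because $B_{j+1}+a\subset B_j$.

Give each agent $(1,\zeta,b)$ its own uncontrollable neighbor. This neighbor starts at $b+(L-1/M)\zeta$, moves with velocity $\zeta$ for one time unit, and then stops. It stays within distance one of $b+r_1\zeta$.

By (7), the initial state is interior and the motion is admissible. The depth is $K$, all degrees are at most four, and there are $O(KM^5)=O(K^{11})$ agents.

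*Averaging.* Take any safe trajectory, and let $d=x(1)-x(0)$ denote the displacements. We may assume $|d|\le K$ for every controllable agent, since otherwise the claim already holds. Safety at time one and (7) imply
$$\langle\zeta,d(1,\zeta,b)\rangle\ge1-1/M,\qquad \langle\nu,d_{\rm child}\rangle\ge\langle\nu,d_{\rm parent}\rangle-O(K/M). \tag{8}$$

Let $m(j,\zeta)$ be the mean of $d(j,\zeta,b)$ over $b\in B_j$. Since $|B_{j+1}|/|B_j|=1-O(1/M)$, averaging (8) over $b\in B_{j+1}$ gives
$$\langle\nu,m(j+1,\zeta\eta_j^{\pm1})\rangle\ge\langle\nu,m(j,\zeta)\rangle-O(K/M).$$
Put $\psi_j=M^{-1}\sum_\zeta\langle\zeta,m(j,\zeta)\rangle$. Now average over $\zeta$ and both signs. The components perpendicular to the roots of unity cancel, leaving
$$\cos(\chi+\alpha_j)\,\psi_{j+1}\ge\cos\chi\;\psi_j-O(K/M).$$
Write $g_j=\cos\chi/\cos(\chi+\alpha_j)\ge1$. Since $\psi_1\ge1-1/M$, iteration yields
$$\psi_K\ge\big(1-O(K^2/M)\big)\prod_{j<K}g_j. \tag{9}$$

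*The gain.* Multiply (6) by $\mathrm e^{\mathrm i\chi}$ and take real parts. Using $\cos2\chi=(1-\beta)\cos^2\chi$, we obtain
$$\frac{r_{j+1}}{g_j}=r_j+(1-\beta)\sigma\cos\chi\le r_{j+1}-\beta(r_{j+1}-r_j).$$
Because $r_{j+1}\le r_j+\sigma$, it follows that
$$\ln g_j\ge\beta\,\frac{r_{j+1}-r_j}{r_{j+1}}\ge\beta\ln\frac{r_{j+1}+\sigma}{r_j+\sigma}.$$
Thus
$$\prod_{j<K}g_j\ge\Big(1+\frac{(K-1)\sigma\cos\chi}{L+\sigma}\Big)^\beta\ge\Big(\frac{\sigma K}{2\sqrt2\,L}\Big)^\beta.$$
For large $C_0$, (9) gives $\psi_K\ge(\sigma K/3L)^\beta$. Some controllable agent therefore travels at least this far in unit time. ∎

**Remark 2.** The restriction $n\ge2$ is essential. On a line, the angles in Lemma 1 vanish. The proof of 1) then works with any exponent in $(0,1)$ and without the factor $L/\sigma$. Letting the exponent tend to zero shows that every speed above one suffices.

### C. Design of a Controller with Network-Independent Speed

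Low-pass filtering of the references preserves all tethers if every agent uses the same time constant. Deeper agents need longer time constants, so the controller must pass from one filter to the next with almost no stretching. The following blend does this.

For $0<\omega\le1/4$ and $0\le s\le1$, put
$$v(s)=\sqrt{s(1-s)},\qquad \Delta(s)=\omega\max\{v(s),\,2v(s)-2\omega\},\qquad \ln R=\int_0^1\frac{ds}{\Delta(s)}.$$
Define $q=0$ on $[0,1]$ and $q=1$ on $[R,\infty)$. In between, define $q$ by $\ln r=\int_0^{q(r)}ds/\Delta(s)$. Then $q$ is continuously differentiable and $rq'(r)=\Delta(q(r))$.

**Lemma 3.** In any Euclidean space, the map $B(f,g)=f+q(\|g-f\|)(g-f)$ satisfies
$$\|B(f,g)-B(f',g')\|\le\sqrt{1+\omega^2}\,\max\{\|f-f'\|,\|g-g'\|\}.$$
Moreover,
$$\ln R\le\frac{\pi}{2\omega}+2\pi\Big(1+\ln\frac1{4\omega}\Big).$$

*Proof.* The derivative of $B$ is $(a,b)\mapsto(I-Q)a+Qb$, where $Q$ is symmetric with eigenvalues among $q$ and $q+\Delta(q)$. It suffices to bound $\|Qe\|+\|(I-Q)e\|$ for unit vectors $e$. The cases $q=0$ and $q=1$ are immediate. For any $m\in(0,1)$, the Cauchy–Schwarz inequality gives
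$$\big(\|Qe\|+\|(I-Q)e\|\big)^2\le\frac{\|Qe\|^2}{m}+\frac{\|(I-Q)e\|^2}{1-m}=1+\frac{\|(Q-mI)e\|^2}{m(1-m)}.$$
If $v=v(q)\le2\omega$, then $\Delta=\omega v$, and we take $m=q$. Otherwise $\Delta=2d$ with $d=\omega(v-\omega)$, and we take $m=q+d$. In that case
$$m(1-m)\ge v^2-2d\ge(v-\omega)^2=d^2/\omega^2>0.$$
Both choices give the bound $1+\omega^2$.

For the second claim, substitute $s=\sin^2\theta$. The integrand becomes
$$\frac{2v}{\Delta}\le\frac1\omega+\min\Big\{\frac1\omega,\frac2v\Big\}.$$
Use symmetry about $\pi/4$ and the inequality $v\ge2\theta/\pi$ on $[0,\pi/4]$, and integrate. ∎

Choose the largest $\omega\le1/4$ with $(1+\omega^2)(1+\omega^4)\le L^2$. Put $A=\lceil5R/\omega^2\rceil$ and $T_m=A^m$ for $m\ge-1$. Agent $i$ selects $j\ge0$ with $T_j\le k_i\le T_{j+1}$ and runs the two filters
$$T_m\dot y_{i,m}=\xi_i-y_{i,m},\qquad y_{i,m}(0)=\xi_i(0),\qquad m\in\{j-1,j\}. \tag{10}$$
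It follows the trajectory
$$x_i=y_{i,j-1}+q\Big(\frac{\rho_i}{5T_j}\Big)(y_{i,j}-y_{i,j-1}),\qquad \rho_i=\sqrt{\|y_{i,j}-y_{i,j-1}\|^2+\omega^4k_i^2}. \tag{11}$$
By the chain rule, the input $u_i=\dot x_i$ is a continuous function of $\xi_i$ and the two filter states.

**Theorem 2.** For every $L>1$ there is a finite $\bar S(L)$ with the following property. On every network, under Assumptions 1–3 and with $x(0)=p(0)$, the scheme (2), (10), (11) is safe and has speed at most $\bar S(L)$. As $L\to1$,
$$\ln\bar S(L)\le\frac\pi\sigma+O\Big(\ln\frac1\sigma\Big).$$

*Proof.* First assume (3), and extend all signals as constants for $t<0$. Then $y_{i,m}$ averages the past of $\xi_i$ against an exponential density with mean $T_m$. If $l\in\mathcal V$ is at graph distance $k_i$ from $i$, and $i'$ is adjacent to $i$, then
$$\|y_{i,m}-x_l\|\le k_i+T_m,\qquad \|\dot y_{i,m}\|\le\frac{2k_i}{T_m}+1,\qquad \|y_{i,m}-y_{i',m}\|\le1. \tag{12}$$

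If $k_i=T_j$, then $\rho_i\le5T_j$, so $x_i=y_{i,j-1}$. If $k_i=T_{j+1}$, then $\rho_i\ge5RT_j$, so $x_i=y_{i,j}$. Hence (11) does not depend on the choice of $j$ when two choices exist. Adjacent depths differ by at most one, and the $T_j$ with $j\ge0$ are integers. Adjacent controllable agents can therefore be described with the same $j$.

Up to scaling by $5T_j$, formula (11) gives the first $n$ coordinates of $B(f,g)$ with
$$f=(y_{i,j-1},0),\qquad g=(y_{i,j},\omega^2k_i)\in\mathbb R^{n+1}.$$
Lemma 3 and (12) bound each edge between controllable agents by $\sqrt{(1+\omega^2)(1+\omega^4)}\le L$. An agent adjacent to $l\in\mathcal V$ has $x_i=y_{i,-1}$, so
$$\|x_i-x_l\|\le1+1/A\le\sqrt{1+\omega^2}\le L.$$
The trajectory is therefore safe.

Since $k_i/T_{j-1}\le A^2$, Lemma 3 and (12) also give
$$\|u_i\|\le\sqrt{1+\omega^2}\,(2A^2+1)\le3A^2.$$
Finally, apply Proposition 1 with $\delta=\min\{1,(L-1)^2/2\}$. After rescaling, $\omega=\sigma+O(\sigma^3)$ as $L\to1$. The estimate on $R$ in Lemma 3 completes the proof. ∎

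### D. A Lower Bound for All Initial States

The next theorem shows that the leading term in Theorem 2 cannot be improved.

**Theorem 3.** Fix $\ell<\pi$. For all $L>1$ sufficiently close to one, there are a finite network and an admissible planar motion for which no trajectory of speed at most $\mathrm e^{\ell/\sigma}$ is safe. Consequently, for every $n\ge2$,
$$\lim_{L\to1}\sqrt{L^2-1}\,\ln S_{\rm free}(L)=\pi.$$

The proof first converts a speed bound for all networks into a single rate limiter for planar signals. It then shows that this limiter acts almost like a weighted time average whose weights change slowly with the signal amplitude.

Averaging over symmetries is a standard device in Lipschitz geometry [15]. The proof of Lemma 5 follows the idea behind the Zygmund estimate for quasiconformal vector fields [16]. The final test function comes from the classical Riccati proof of Wirtinger's inequality.

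Let $\mathcal X$ be the space of bounded continuous functions $\mathbb R\to\mathbb C$.

**Lemma 4.** Suppose that every network and admissible planar motion admit a safe trajectory of speed at most $S$. Then there is a map $Y:\mathcal X\to\mathbb C$ such that:

- (Y1) $|Y(z)-Y(z')|\le L\|z-z'\|$;
- (Y2) $Y(\gamma\circ z)=\gamma(Y(z))$ for every isometry $\gamma$ of the plane;
- (Y3) $Y(z)=z(0)$ whenever $z$ is 1-Lipschitz;
- (Y4) $|Y(z(\cdot+t))-Y(z)|\le S|t|$.

*Proof.* Let $\mathcal K$ consist of the maps $\Phi:\mathcal X\times\mathbb R\to\mathbb C$ that are $L$-Lipschitz in $z$, are $S$-Lipschitz in $t$, and satisfy $\Phi(z,t)=z(t)$ for 1-Lipschitz $z$. These conditions imply $|\Phi(z,t)|\le L\|z\|$. Hence $\mathcal K$ is convex and compact in the product topology.

To see that $\mathcal K$ is nonempty, take a finite set $F\subset\mathcal X$ containing $0$ and a positive integer $M$. Subdivide the segment between each pair $z,z'\in F$ into $\lceil M\|z-z'\|\rceil$ equal steps. Make each resulting signal an agent, and join two agents when their distance is at most $1/M$. Declare the 1-Lipschitz signals uncontrollable.

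The positions $p_z(t)=Mz(t/M-M)$ form a placement, and their restriction to the uncontrollable agents is an admissible motion. Let $(x_z)$ be a safe planar trajectory of speed at most $S$. Define
$$\Phi_{F,M}(z,t)=x_z(M(t+M))/M\qquad(z\in F,\ t\ge-M),$$
and set $\Phi_{F,M}=0$ elsewhere. On $F\times[-M,\infty)$ this map satisfies the defining conditions of $\mathcal K$, with an additive error $L/M$ in the first. It is bounded everywhere by $L(\|z\|+1)$. By Tychonoff's theorem, this net has a cluster point as $F$ and $M$ increase, and that point lies in $\mathcal K$.

The transformations
$$\Phi\mapsto\gamma^{-1}\Phi(\gamma\circ z,t),\qquad \Phi\mapsto\Phi(z(\cdot-s),t+s)$$
are continuous affine self-maps of $\mathcal K$. Apply Lemma 2 first to spatial translations and time shifts, then to rotations about the origin, and finally to complex conjugation. At each stage, the preceding fixed-point set is compact, convex and invariant under the new maps.

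We obtain a common fixed point $\Phi$. Set $Y(z)=\Phi(z,0)$. Then $\Phi(z,t)=Y(z(\cdot+t))$, and (Y1)–(Y4) follow. ∎

For real-valued $f\in\mathcal X$ and $r>0$, put $\mu_r(f)=Y(rf)/r$. By (Y2), this number is real, and
$$Y(\zeta f)=\zeta\mu_{|\zeta|}(f)\quad(\zeta\in\mathbb C\setminus\{0\}),\qquad \mu_r(f+c)=\mu_r(f)+c\quad(c\in\mathbb R). \tag{13}$$
Also, $\mu_r$ is $L$-Lipschitz and $\mu_r(0)=0$.

Below, $o(1)$ refers to $\sigma\to0$. It is uniform in $Y$, in $r$, and in real signals whose norms are bounded by a fixed constant.

**Lemma 5.** Fix $C\ge1$. If $f$ is real, $\|f\|\le C$, $\|z\|\le Cr$ and $\sigma^3r\le|\zeta|\le Cr$, then
$$Y(z+\zeta f)-Y(z)=\zeta\big(\mu_r(f)+o(1)\big), \tag{14}$$
uniformly in $z$ and $\zeta$.

*Proof.* Let
$$D=\frac{Y(z+\zeta_1f)-Y(z+\zeta_2f)}{\zeta_1-\zeta_2}$$
be any difference quotient. Add the constant $\mathrm it(\zeta_1-\zeta_2)$, with $t$ real, to the first signal. Properties (Y1) and (Y2) give $|\operatorname{Im}D+t|\le L\sqrt{\|f\|^2+t^2}$. Choosing $t=\pm\|f\|/\sigma$ yields
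$$|\operatorname{Im}D|\le\sigma\|f\|. \tag{15}$$

Write $D_z(\zeta)=(Y(z+\zeta f)-Y(z))/\zeta$ and $P=D_z((1+\mathrm i)\zeta)-D_z(\zeta)$. The quotient between $\zeta$ and $(1+\mathrm i)\zeta$ equals $D_z((1+\mathrm i)\zeta)-\mathrm iP$. Applying (15) to the three quotients bounds both $|\operatorname{Im}P|$ and $|\operatorname{Re}P|$ by $2\sigma\|f\|$. Hence $|P|\le3\sigma\|f\|$.

After $O(\ln(1/\sigma))$ multiplications by $1+\mathrm i$, we reach a point $\zeta_*$ with $r/\sigma\le|\zeta_*|\le\sqrt2\,r/\sigma$. At that point, (Y1) gives
$$|D_z(\zeta_*)-\mu_{|\zeta_*|}(f)|\le2L\|z\|/|\zeta_*|=O(\sigma).$$

It remains to return from $|\zeta_*|$ to $r$. For $s<s'\le\sqrt2\,s$, apply (15) with $z=0$, $\zeta_2=\mathrm is$ and $\zeta_1=\mathrm is+\sqrt{s'^2-s^2}$. By (13), this gives $|\mu_{s'}(f)-\mu_s(f)|\le\sigma\|f\|$. Another $O(\ln(1/\sigma))$ steps therefore suffice, and the total error is $O(\sigma\ln(1/\sigma))$. ∎

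Two consequences will be used. For bounded real signals and fixed real $c$,
$$\mu_r(f+cg)=\mu_r(f)+c\mu_r(g)+o(1),\qquad f\le g\ \Rightarrow\ \mu_r(f)\le\mu_r(g)+o(1). \tag{16}$$
The first is a case of (14). For the second, put $m=\|g-f\|/2$. Then $\|g-m-f\|\le m$, so $\mu_r(g)\ge\mu_r(f)-(L-1)m$.

*Proof of Theorem 3.* Suppose the first assertion fails for arbitrarily small $\sigma$. For these values, take $Y$ from Lemma 4 with $S=\mathrm e^{\ell/\sigma}$. We may assume $\ell>0$. Fix $\ell'\in(\ell,\pi)$.

*Step 1: the weights change slowly.* Put
$$r'=r\,|\mathrm e^{\mathrm i\pi/4}+\sigma|,\qquad d=\sigma\ln(r'/r)=\frac{\sigma^2}{\sqrt2}\,(1+o(1)).$$
We claim that, for bounded real $f$,
$$\mu_{r'}(f)-\mu_r(f)\le d\,\big(1+\mu_r(f^2)+o(1)\big). \tag{17}$$
Consider the signals
$$z_0=r\mathrm e^{\mathrm i\pi/4}f,\qquad z_1=z_0+\sigma rf,\qquad z_2=z_1-\tfrac12\mathrm i\sigma^2rf^2.$$
Pointwise, $|z_2+\mathrm ir-z_0|=r\sqrt{1+\sigma^4f^4/4}$. Hence (Y1), (Y2) and $L=\sqrt{1+\sigma^2}$ imply
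$$\operatorname{Im}\,[Y(z_2)-Y(z_0)]\le r\big(\sigma^2/2+O(\sigma^4)\big).$$
On the other hand, (13) and (14) give
$$\operatorname{Im}\,[Y(z_1)-Y(z_0)]=\frac r{\sqrt2}\big(\mu_{r'}(f)-\mu_r(f)\big),$$
$$\operatorname{Im}\,[Y(z_2)-Y(z_1)]=-\frac{\sigma^2r}{2}\big(\mu_r(f^2)+o(1)\big).$$
These three relations prove (17).

*Step 2: the weights lie in a window of time scales.* Put $b=r\mathrm e^{-\ell'/\sigma}$ and $f_{\rm out}(t)=\min\{|t|/r,1\}$. Since $rf_{\rm out}$ is 1-Lipschitz, (Y3) gives $\mu_r(f_{\rm out})=0$.

Let $f_{\rm in}:\mathbb R\to[0,1]$ be continuous, equal to one on $[-b,b]$, and zero outside $(-2b,2b)$. Fix a positive integer $m$. The translates of $f_{\rm in}$ by $0,4b,\dots,4(m-1)b$ have a sum of norm one. By (Y4), the value of $\mu_r$ on each translate differs from $\mu_r(f_{\rm in})$ by at most
$$4mSb/r=4m\,\mathrm e^{-(\ell'-\ell)/\sigma}=o(1).$$
Thus (16) gives $m|\mu_r(f_{\rm in})|\le L+o(1)$. Since $m$ is arbitrary, $\mu_r(f_{\rm in})=o(1)$.

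*Step 3: the window is too short.* Choose $c>0$ with $(1+c)\ell'<\pi$. Fix a smooth compactly supported function $\varphi$ such that
$$\varphi(s)=-\tan\big((1+c)(s-\ell'/2)\big)\qquad(0\le s\le\ell').$$
On this interval, $1+\varphi^2+\varphi'\le-c$. Define the signals
$$f_r(t)=\varphi\big(\sigma\ln(r/|t|)\big),\qquad g_r(t)=\varphi'\big(\sigma\ln(r/|t|)\big),$$
with value zero at $t=0$. They are continuous and bounded independently of $r$ and $\sigma$.

Taylor's formula gives $\|f_{r'}-f_r-d\,g_r\|=O(d^2)$. Applying (14) with $z=r'f_r$ and $\zeta=r'd$ therefore gives
$$\mu_{r'}(f_{r'})=\mu_{r'}(f_r)+d\,\big(\mu_r(g_r)+o(1)\big).$$
Together with (16) and (17), this yields
$$\mu_{r'}(f_{r'})-\mu_r(f_r)\le d\,\big(\mu_r(1+f_r^2+g_r)+o(1)\big). \tag{18}$$

We have $1+f_r^2+g_r\le-c$ whenever $b\le|t|\le r$. Hence, for a constant $C$ depending only on $\varphi$ and $c$,
$$1+f_r^2+g_r\le-c+C(f_{\rm in}+f_{\rm out})$$
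everywhere. By Step 2 and (16), the right-hand side of (18) is at most $-cd/2$ for all $r>0$, once $\sigma$ is small enough.

Fix such a $\sigma$ and iterate $r\mapsto r'$. Then $\mu_r(f_r)$ tends to $-\infty$, which contradicts $|\mu_r(f_r)|\le L\sup|\varphi|$. This proves the first assertion. Theorem 2 supplies the matching upper bound for the limit. ∎

**Remark 3.** Theorem 3 allows any initial state, so it applies to every CBF whose safe set is contained in $\mathcal C_L$. This includes the log-sum-exp barriers of [4] built from these tethers. The theorem does not contradict [4], where the actuation bound is assumed. It shows how large that bound must be in the worst case, whatever observer, reconstruction or safety filter is used.

## IV. CASE STUDY

The planar robots in [4] have an invertible input matrix. Their positions therefore obey (1) after a change of input, and the quantity bounded by $D$ in that paper is their speed.

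Take the tether length $L=1.25$ used there, and suppose that unit-length placements remain available. Then $\sigma=3/4$ and $\beta=1/4$, so Theorem 1 becomes
$$(K/5)^{1/4}\le S_{\rm inv}(1.25,K)\le\tfrac53(9K)^{1/4}.$$
For a reference satisfying (3), the upper bound is achieved by
$$u_i=\tfrac{5\sqrt2}{3}\,\|\xi_i-x_i\|^{-3/4}(\xi_i-x_i).$$
A speed limit common to all robots thus fails on some network of depth six. Any fixed speed advantage fails at a larger depth. With less slack, the exponent rises to about $0.53$ at $L=1.05$ and $0.74$ at $L=1.01$.

These numbers are evaluations of (5), not simulation results. They describe worst-case networks with many uncontrollable agents, whereas the example in [4] has one. Theorem 3 is asymptotic and gives no numerical bound at a prescribed $L$.

## V. CONCLUSION

This paper determined the worst-case speed needed to compensate for uncontrollable agents under tether constraints, for single integrators in dimension at least two. Safety from every interior state costs a power of the network depth, with exact exponent $(L-\sqrt{L^2-1})^2$. Starting from a placement removes the dependence on depth, at the cost $\exp((\pi+o(1))/\sqrt{L^2-1})$ as $L\to1$. Distributed controllers attain both rates, and centralization or knowledge of the future cannot improve them. The size of the smallest networks forcing the second bound, and matching upper bounds with collision constraints, remain open.
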